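\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbbm{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{The largest gain from collective measurements\\ in $s$-hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given many copies of a finite-dimensional quantum system whose state is either $\rho$ or $\sigma$, the $s$-hypothesis testing task of Salzmann and Datta asks for the smallest type II error probability $\beta$ that is compatible with a type I error probability of at most $\beta^s$. Attaining its optimal exponent $\xi_s(\rho\|\sigma)$ in general takes a collective measurement. We determine how much can be lost without one. For every $s>0$, repeating one suitably chosen single-copy measurement loses at most the factor
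\[
\frac{(1+\sqrt s)^2}{2\min\{1,s\}}
\]
in the exponent, and hence in the number of copies. This constant cannot be lowered, even for qubits and even if all separable measurements are allowed. The upper bound has a non-asymptotic, dimension-free form. It rests on a new substate theorem, which shows for $0<s\le1$ that $\xi_s$ is at most the measured R\'enyi divergence of order $1/(2s)$. No smaller order has this property. If one measurement is instead repeated on blocks of copies, whose size may depend on the states, the optimal factor is $1+s/(1+s^2)$. The worst-case loss is therefore smallest at the symmetric point $s=1$ for single-copy measurements, and largest there for block measurements.
\end{abstract}

\section{Introduction}

The optimal error exponents of quantum hypothesis testing are derived for an observer who can store all copies of a system and measure them together. Let such an observer, Bob, hold $n$ copies of a system with finite-dimensional Hilbert space $\cH$, and let the hypotheses be $H_0:\rho$ and $H_1:\sigma$. A \emph{test} is an operator $0\le\Lambda\le\1$ on $\cH^{\otimes n}$. Its \emph{type I} and \emph{type II} error probabilities are
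\[
\alpha_n(\Lambda):=\Tr\big((\1-\Lambda)\rho^{\otimes n}\big),\qquad
\beta_n(\Lambda):=\Tr\big(\Lambda\sigma^{\otimes n}\big).
\]
Salzmann and Datta \cite{SD} introduced \emph{$s$-hypothesis testing}, in which a parameter $s>0$ fixes the relative weight of the two errors and the quantity of interest is
\begin{equation}\label{eq:Qs}
Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n}):=\min\big\{\beta_n(\Lambda)\,\big|\,\alpha_n(\Lambda)\le\beta_n(\Lambda)^s,\ 0\le\Lambda\le\1\big\}.
\end{equation}
They proved \cite[Theorem 1]{SD} that\footnote{Logarithms are natural. We identify probability distributions with diagonal states.}
\begin{equation}\label{eq:xis}
\lim_{n\to\infty}-\frac1n\log Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})
=\xi_s(\rho\|\sigma):=\sup_{0<\alpha<1}\frac{(1-\alpha)D_\alpha(\rho\|\sigma)}{1-\alpha+\alpha s},
\end{equation}
where $D_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log\Tr(\rho^\alpha\sigma^{1-\alpha})$ is the Petz--R\'enyi divergence. At $s=1$ this is the quantum Chernoff divergence \cite{Aud07,NS}. As $s\to0$ it tends to the Umegaki relative entropy $D=D_1$, the exponent in the quantum Stein's lemma \cite{HP,ON}.

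Now suppose that Bob cannot store quantum systems. His simplest strategy is to apply the same POVM $\cM$, with finitely many outcomes, to every copy and to process the outcomes classically. Write $\cM(\rho)$ for the outcome distribution. By \eqref{eq:xis}, the best exponent of such strategies is
\begin{equation}\label{eq:xiM}
\xi_s^{\M}(\rho\|\sigma):=\sup_{\cM}\xi_s\big(\cM(\rho)\|\cM(\sigma)\big)
=\sup_{0<\alpha<1}\frac{(1-\alpha)D^{\M}_\alpha(\rho\|\sigma)}{1-\alpha+\alpha s},
\end{equation}
where $D^{\M}_\alpha(\rho\|\sigma):=\sup_{\cM}D_\alpha(\cM(\rho)\|\cM(\sigma))$, for $\alpha>0$, is the \emph{measured R\'enyi divergence}. We will also consider two larger classes of strategies.

First, call a test \emph{separable} if $\Lambda$ and $\1-\Lambda$ are both finite sums of operators $M_1\otimes\dots\otimes M_n$ with $M_i\ge0$. This covers protocols made of local operations on the copies and any number of rounds of classical communication (LOCC). Let $Q^{(s)}_{\sep,n}$ be the infimum in \eqref{eq:Qs} restricted to separable tests. Second, Bob may repeat one joint measurement on \emph{blocks} of $k$ copies, where $k$ may depend on $\rho$ and $\sigma$ but does not grow with $n$. The corresponding exponents are
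\begin{equation}\label{eq:sepblk}
\xi_s^{\sep}(\rho\|\sigma):=\limsup_{n\to\infty}-\frac1n\log Q^{(s)}_{\sep,n},
\qquad
\xi_s^{\blk}(\rho\|\sigma):=\sup_{k\in\N}\frac1k\,\xi_s^{\M}(\rho^{\otimes k}\|\sigma^{\otimes k}).
\end{equation}
Both lie between $\xi_s^{\M}$ and $\xi_s$.

An exponent $\xi$ means that the error probabilities $(\delta^s,\delta)$ are reached with about $\log(1/\delta)/\xi$ copies when $\delta$ is small. A ratio of two exponents at the same $s$ is therefore an exchange rate between copies. This is a special feature of the parameter $s$. In the quantum Hoeffding bound \cite{Hay07,Nag06} one fixes the type II exponent instead. If it is fixed strictly between $D_1^{\M}$ and $D$, then the optimal type I exponent is positive for collective measurements and zero for repeated ones, and their ratio carries no information.

\medskip\noindent
The family $\xi_s$ thus suggests a question:
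\emph{for a given $s$, how many copies measured one at a time can a collectively measured copy be worth?}
\medskip

\noindent
We give the exact answer for every $s>0$, and we answer the same question for separable measurements and for blocks.

Earlier work concentrates on the two ends of the family. Let $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$ be the fidelity. One has $D^{\M}_{1/2}=-\log F$ \cite{FC} and $\Tr(\rho^\alpha\sigma^{1-\alpha})\ge F$ for $0<\alpha<1$ \cite{ANSV}. These facts give the known bound $\xi_1\le2\xi_1^{\M}$; see \cite{Kargin,Cal08}. For general $s$ they give the factor $(1+s)/\min\{1,s\}$, which turns out to be too large for every $s\ne1$. Calsamiglia \emph{et al.}\ \cite{Cal08,Cal10} identified almost pure qubit states as those for which the ratio at $s=1$ comes close to $2$. In \cite{Cal10} they gave numerical evidence that the asymptotic gap persists for all LOCC protocols, and the attainability of the optimal rate by separable measurements is listed as an open problem in \cite{AMV}. Hayashi showed that one-way adaptive strategies do not improve on the exponents of repeated measurements \cite{Hay09}, and that the Stein exponent of separable measurements is $D_1^{\M}$ \cite[Chapter 3]{HayBook}. For blocks, the regularized measured R\'enyi divergences are known \cite{HT}, and the comparison of Petz and sandwiched divergences in \cite{IRS} then gives $\xi_s\le2\xi_s^{\blk}$. Mosonyi and Hiai \cite{MH} related $\xi_s$ to a different measured quantity, in which a single collective two-outcome test is applied to all copies.

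\subsection*{Main results and layout}

All states act on finite-dimensional Hilbert spaces. For $s>0$ put
\[
K(s):=\frac{(1+\sqrt s)^2}{2\min\{1,s\}},\qquad K_{\blk}(s):=1+\frac{s}{1+s^2}.
\]
Both functions are invariant under $s\mapsto1/s$.

\begin{itemize}
\item The main result is that $K(s)$ is the largest possible exchange rate, both against repeated single-copy measurements and against separable ones.

\begin{theorem}\label{thm:main}
For all $s>0$ and all states $\rho,\sigma$,
\begin{equation}\label{eq:main}
\xi_s(\rho\|\sigma)\le K(s)\,\xi_s^{\M}(\rho\|\sigma).
\end{equation}
Conversely, for every $s>0$, $k\in\N$ and $0<K'<K(s)$ there are full-rank qubit states with
\begin{equation}\label{eq:mainsharp}
\xi_s(\rho\|\sigma)>K'\cdot\frac1k\,\xi_s^{\sep}(\rho^{\otimes k}\|\sigma^{\otimes k}).
\end{equation}
\end{theorem}

In \eqref{eq:mainsharp} the tests need only be separable between blocks of $k$ copies. Section~\ref{sec:single} contains the proof, together with a version of \eqref{eq:main} for any finite number of copies (Corollary~\ref{cor:finite}).

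\item Behind \eqref{eq:main} is an inequality which bounds the collective exponent from \emph{above} by the statistics of a measurement on one copy.

\begin{theorem}\label{thm:order}
For all $0<s\le1$ and all states $\rho,\sigma$,
\begin{equation}\label{eq:order}
\xi_s(\rho\|\sigma)\le D^{\M}_{1/(2s)}(\rho\|\sigma).
\end{equation}
If $1/(2s)$ is replaced by any smaller positive order, the inequality fails for some full-rank qubit states.
\end{theorem}

The case $s=1$ of \eqref{eq:order} is the known bound $\xi_1\le-\log F$. The case $s=1/2$ locates the measured relative entropy within the family: $\xi_{1/2}\le D_1^{\M}\le D$, and $1/2$ cannot be lowered. We derive \eqref{eq:order} in Section~\ref{sec:substate} from a substate theorem. The optimality of the order is shown in Section~\ref{sec:single}.

\item The states in \eqref{eq:mainsharp} are chosen after the block size. Section~\ref{sec:blocks} treats the opposite order of choices.

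\begin{theorem}\label{thm:blocks}
For all $s>0$ and all states $\rho,\sigma$,
\begin{equation}\label{eq:blocks}
\xi_s(\rho\|\sigma)\le K_{\blk}(s)\,\xi_s^{\blk}(\rho\|\sigma).
\end{equation}
For every $s>0$ the constant is optimal, already in dimension four.
\end{theorem}

As $s$ decreases from $1$ to $0$, the factor $K(s)$ grows from $2$ to infinity, while $K_{\blk}(s)$ falls from $3/2$ to $1$.
\end{itemize}

\section{A measured upper bound on the divergences $\xi_s(\rho\|\sigma)$}\label{sec:substate}

Our aim is to find a state that has high fidelity with $\rho$ and is dominated by a small multiple of $\sigma$. Both properties pass to tensor powers, so such a state limits every collective test. On the other hand, its existence is decided by measurements on one copy, because of the following formula.

\begin{lemma}\label{lem:dual}
For all states $\rho,\sigma$ and all $\lambda\ge1$,
\begin{equation}\label{eq:dual}
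\max\big\{F(\rho,\tau)\,\big|\,\tau\text{ a state},\ \tau\le\lambda\sigma\big\}
=\inf_{W\ge0}\ \Tr\big(\rho(\1+W)^{-1}\big)\,\big(1+\lambda\Tr(\sigma W)\big).
\end{equation}
\end{lemma}

This is an application of convex duality, and we prove it in Appendix~\ref{app:dual}. For fixed $W$, the expression on the right depends only on the outcome distributions of a measurement in an eigenbasis of $W$. The main step is thus a classical inequality.

\begin{lemma}\label{lem:classical}
Let $0<s\le1$, and let $p,q$ be probability distributions on a finite set such that $D_{1/(2s)}(p\|q)\le d<\infty$. Then every function $W\ge0$ on that set satisfies
\begin{equation}\label{eq:classical}
\Big(\E_p\frac1{1+W}\Big)^{-1}\le e^{sd}+e^{d}\,\E_qW.
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=1/(2s)$ and $\kappa=1-2s=1-1/\alpha$. For a function $Z>0$ let $m(Z):=(\E_pZ^\kappa)^{1/\kappa}$, which is to be read as $\exp(\E_p\log Z)$ if $\kappa=0$. We begin with the standard change-of-measure bound
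\begin{equation}\label{eq:change}
m(Z)\le e^{d}\,\E_qZ.
\end{equation}
For $\alpha<1$ it follows from H\"older's inequality in the form
\[
e^{-(1-\alpha)d}\le\sum p^\alpha q^{1-\alpha}=\sum(pZ^\kappa)^\alpha(qZ)^{1-\alpha}\le\big(\E_qZ/m(Z)\big)^{1-\alpha}.
\]
For $\alpha\ge1$ the support of $p$ lies in that of $q$, since $d<\infty$. If $\alpha>1$, H\"older's inequality on the support of $p$ gives
$\E_pZ^\kappa=\sum(p^\alpha q^{1-\alpha})^{1/\alpha}(qZ)^\kappa\le e^{\kappa d}(\E_qZ)^\kappa$.
If $\alpha=1$, Jensen's inequality gives $\E_p\log Z-D(p\|q)=\E_p\log(qZ/p)\le\log\E_qZ$.

Next we choose $Z$. Let $\mu=1/s\ge1$ and $c=e^{sd}\ge1$, so that $c^\mu=e^d$. Continue the power function $y^\mu$ beyond $c$ by its tangent:
\[
\phi(y):=\begin{cases}y^\mu,&0<y\le c,\\ c^\mu+\mu c^{\mu-1}(y-c),&y\ge c.\end{cases}
\]
The function $\phi$ is positive, increasing, convex and continuously differentiable. It satisfies $\phi(1)=1$ and $\phi'\le\mu c^{\mu-1}$. Moreover, $y^\mu/\phi(y)$ is non-decreasing. Indeed, it is constant for $y\le c$, and for $y\ge c$ its derivative has the sign of
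\[
\mu\phi(y)-y\phi'(y)=\mu(\mu-1)c^{\mu-1}(y-c)\ge0.
\]

Let $h(z)=z^\kappa/\kappa$, or $h(z)=\log z$ if $\kappa=0$. In either case $h'(z)=z^{-2s}>0$ and $h(m(Z))=\E_ph(Z)$. The function $f(u):=h(\phi(1/u))$ satisfies
\[
-f'(u)=y^2\phi'(y)\phi(y)^{-2s}=\phi'(y)\Big(\frac{y^\mu}{\phi(y)}\Big)^{2s},\qquad y=1/u.
\]
The last expression is non-decreasing in $y$. Hence $f'$ is non-decreasing in $u$, and $f$ is convex on $(0,\infty)$.

Write $H$ for the left-hand side of \eqref{eq:classical} and take $Z=\phi(1+W)$. Jensen's inequality gives
\[
h(m(Z))=\E_pf\Big(\frac1{1+W}\Big)\ge f(1/H)=h(\phi(H)),
\]
so that $m(Z)\ge\phi(H)$. Using the convexity of $\phi$, then \eqref{eq:change}, and then the bound on $\phi'$, we obtain
\[
c^\mu+\mu c^{\mu-1}(H-c)\le\phi(H)\le c^\mu\,\E_q\phi(1+W)\le c^\mu\big(1+\mu c^{\mu-1}\E_qW\big).
\]
Subtracting $c^\mu$ and dividing by $\mu c^{\mu-1}$ leaves $H\le c+c^\mu\E_qW$, which is \eqref{eq:classical}.
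\end{proof}

\begin{theorem}[Substate theorem]\label{thm:substate}
Let $0<s\le1$, and let $\rho,\sigma$ be states with $d:=D^{\M}_{1/(2s)}(\rho\|\sigma)<\infty$. Then there is a state $\tau$ such that
\begin{equation}\label{eq:substate}
F(\rho,\tau)\ge e^{-sd}\qquad\text{and}\qquad\tau\le e^{(1-s)d}\sigma.
\end{equation}
Consequently, for every $n\in\N$ and every test $\Lambda$ on $\cH^{\otimes n}$,
\begin{equation}\label{eq:oneshot}
\sqrt{e^{nsd}\,\alpha_n(\Lambda)}+\sqrt{e^{nd}\,\beta_n(\Lambda)}\ge1,
\end{equation}
and
\begin{equation}\label{eq:Qlower}
Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})\ge4^{-1/s}e^{-nd}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\lambda=e^{(1-s)d}\ge1$. Given an operator $W\ge0$, let $p$ and $q$ be the distributions obtained by measuring $\rho$ and $\sigma$ in an eigenbasis of $W$. Then $D_{1/(2s)}(p\|q)\le d$. Lemma~\ref{lem:classical}, applied to the eigenvalues of $W$, gives
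\[
\Tr\big(\rho(\1+W)^{-1}\big)\,\big(1+\lambda\Tr(\sigma W)\big)\ge e^{-sd}.
\]
So Lemma~\ref{lem:dual} provides a state $\tau$ satisfying \eqref{eq:substate}.

The fidelity is multiplicative, and it does not decrease under the measurement $\{\Lambda,\1-\Lambda\}$. Since also $\tau^{\otimes n}\le\lambda^n\sigma^{\otimes n}$, we have
\[
e^{-nsd/2}\le\sqrt{F(\rho^{\otimes n},\tau^{\otimes n})}
\le\sqrt{\alpha_n(\Lambda)}+\sqrt{\Tr(\Lambda\tau^{\otimes n})}
\le\sqrt{\alpha_n(\Lambda)}+\sqrt{\lambda^n\beta_n(\Lambda)}.
\]
Multiplying by $e^{nsd/2}$ gives \eqref{eq:oneshot}. Finally, let $\alpha_n(\Lambda)\le\beta_n(\Lambda)^s$ and put $y=e^{nd}\beta_n(\Lambda)$. Then \eqref{eq:oneshot} yields $y^{s/2}+y^{1/2}\ge1$. Thus either $y\ge1$ or $2y^{s/2}\ge1$, and in both cases $y\ge4^{-1/s}$.
\end{proof}

Inequality \eqref{eq:order} of Theorem~\ref{thm:order} is trivial if its right-hand side is infinite. Otherwise it follows from \eqref{eq:Qlower} and \eqref{eq:xis} by letting $n\to\infty$.

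\begin{remark}
Statements of the form \eqref{eq:substate} go back to the substate theorem of Jain, Radhakrishnan and Sen \cite{JRS}. Jain and Nayak \cite{JN} proved that theorem by minimax and semidefinite programming arguments, and related bounds on the smooth max-relative entropy are given in \cite{RLD}. What we need here is that both exponents in \eqref{eq:substate} are proportional to $d$, with the stated coefficients and with no additive term. The extremal states for Theorem~\ref{thm:main} have $d\to0$, so an additive term would dominate.
\end{remark}

\section{Measuring one copy at a time: the factor $K(s)$}\label{sec:single}

We first prove \eqref{eq:main} in a more general form, in which the collective test and the repeated measurement may use different parameters.

\begin{theorem}\label{thm:general}
Let $0<r\le1$ and $0<s\le(1+\sqrt r)/2$. Then, for all states $\rho,\sigma$,
\begin{equation}\label{eq:general}
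\xi_s(\rho\|\sigma)\le\frac{(1+\sqrt r)^2}{2s}\,\xi_r^{\M}(\rho\|\sigma).
\end{equation}
\end{theorem}

\begin{proof}
Put $t=(1+\sqrt r)/2\in[s,1]$ and $\alpha=1/(2t)=1/(1+\sqrt r)$. Then $1-\alpha=\sqrt r/(1+\sqrt r)$ and $1-\alpha+\alpha r=\sqrt r$, so \eqref{eq:xiM} gives
\[
D^{\M}_\alpha(\rho\|\sigma)\le(1+\sqrt r)\,\xi^{\M}_r(\rho\|\sigma).
\]
For each $\gamma\in(0,1)$ the function $s\mapsto s/(1-\gamma+\gamma s)$ is increasing. Hence $s\mapsto s\,\xi_s(\rho\|\sigma)$ is non-decreasing, by \eqref{eq:xis}. Together with \eqref{eq:order} this shows that
\[
s\,\xi_s(\rho\|\sigma)\le t\,\xi_t(\rho\|\sigma)\le t\,D_\alpha^{\M}(\rho\|\sigma)\le\frac{(1+\sqrt r)^2}{2}\,\xi_r^{\M}(\rho\|\sigma).\qedhere
\]
\end{proof}

For $s\le1$ we may take $r=s$, which gives \eqref{eq:main}. The case $s>1$ follows from the relation $\xi_s(\rho\|\sigma)=s^{-1}\xi_{1/s}(\sigma\|\rho)$ of \cite[Lemma 2]{SD}, which is inherited by $\xi_s^{\M}$.

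The same constant governs any finite number of copies, at the cost of a factor $4$ in the error probabilities. We use the fact that for $0<\alpha<1$ the supremum defining $D_\alpha^{\M}$ is attained by a measurement in an orthonormal basis; see \cite{BFT} and \cite[Eq.~(III.14)]{MH}.

\begin{corollary}\label{cor:finite}
Let $\rho,\sigma$ be states, let $\eps,\delta\in(0,1)$, and put $s=\log\eps/\log\delta$. Suppose that some test $\Lambda$ on $n$ copies has $\alpha_n(\Lambda)\le\eps/4$ and $\beta_n(\Lambda)\le\delta/4$. Then there is an orthonormal basis of $\cH$ with the following property. Measuring each of $m=\lceil K(s)n\rceil$ copies in this basis and applying a likelihood ratio test gives a type I error probability of at most $\eps$ and a type II error probability of at most $\delta$.
\end{corollary}

\begin{proof}
Exchanging the hypotheses replaces $s$ by $1/s$, so we may assume $s\le1$. We may also assume that the supports of $\rho$ and $\sigma$ are not orthogonal. Let $t=(1+\sqrt s)/2$ and $\alpha=1/(2t)$, so that $d:=D_\alpha^{\M}(\rho\|\sigma)<\infty$. One of the two terms in \eqref{eq:oneshot}, taken with $t$ in place of $s$, is at least $1/2$. Hence $ntd\ge\log(1/\eps)=s\log(1/\delta)$ or $nd\ge\log(1/\delta)$. As $s\le t$, both alternatives imply $nd\ge(s/t)\log(1/\delta)$. Therefore
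\begin{equation}\label{eq:enough}
m(1-\alpha)d\ge K(s)(1-\alpha)\frac st\log\frac1\delta=\sqrt s\,\log\frac1\delta=-\log\big(\eps^\alpha\delta^{1-\alpha}\big).
\end{equation}
Choose a basis attaining $d$, with outcome distributions $p$ and $q$. Let $\Lambda'$ be the test that accepts $H_0$ on the outcome string $x$ if and only if $p^{\otimes m}(x)/\eps\ge q^{\otimes m}(x)/\delta$. By \eqref{eq:enough},
\[
\frac{\alpha_m(\Lambda')}\eps+\frac{\beta_m(\Lambda')}\delta
=\sum_x\min\Big\{\frac{p^{\otimes m}(x)}\eps,\frac{q^{\otimes m}(x)}\delta\Big\}
\le\frac{\big(\sum p^\alpha q^{1-\alpha}\big)^m}{\eps^\alpha\delta^{1-\alpha}}
=\frac{e^{-m(1-\alpha)d}}{\eps^\alpha\delta^{1-\alpha}}\le1.\qedhere
\]
\end{proof}

We turn to optimality. As in the classical converse to the Hoeffding bound, we compare both hypotheses with a third state $\tau$ lying between them. The local log-likelihood ratios of a separable measurement need not be independent. We will bound them by random variables that are pairwise uncorrelated, which suffices for a law of large numbers.

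For full-rank states $\omega$ and $\tau$, let $L$ be the Hermitian solution of $\omega-\tau=\frac12(L\tau+\tau L)$, and put $\chi(\omega,\tau):=\Tr(\tau L^2)$. For a non-zero operator $M\ge0$ define
\[
z(M):=\frac{\Tr(M\omega)}{\Tr(M\tau)}-1=\frac{\operatorname{Re}\Tr(ML\tau)}{\Tr(M\tau)}.
\]
Following Braunstein and Caves \cite{BC}, we apply the Cauchy--Schwarz inequality to $M^{1/2}L\tau^{1/2}$ and $M^{1/2}\tau^{1/2}$ and get
\begin{equation}\label{eq:BC}
z(M)^2\le\frac{\Tr(ML\tau L)}{\Tr(M\tau)}.
\end{equation}

\begin{lemma}\label{lem:sep}
Let $\omega,\tau$ be full-rank states with $\omega\ge(1-\eta)\tau$, where $0\le\eta<1$, and put $R:=\chi(\omega,\tau)/(2(1-\eta))$. There is a constant $C=C(\omega,\tau,\eta)$ such that, for all $n\in\N$, all $\zeta>0$ and all separable tests $\Lambda$ on $n$ copies,
\[
\Tr(\Lambda\omega^{\otimes n})\ge e^{-n(R+\zeta)}\Big(\Tr(\Lambda\tau^{\otimes n})-\frac{C}{n\zeta^2}\Big).
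\]
\end{lemma}

\begin{proof}
For $z\ge-\eta$ we have $z-\log(1+z)=\int_0^z\frac{y}{1+y}\,dy\le\frac{z^2}{2(1-\eta)}$. Since $z(M)\ge-\eta$, this and \eqref{eq:BC} give, for all non-zero $M\ge0$,
\begin{equation}\label{eq:X}
\log\frac{\Tr(M\tau)}{\Tr(M\omega)}\le\frac{\Tr(MX)}{\Tr(M\tau)},
\qquad\text{where }X:=\tau-\omega+\frac{L\tau L}{2(1-\eta)}.
\end{equation}
Note that $\Tr X=R$.

By separability there are a POVM with non-zero elements $M_x=M_{x,1}\otimes\dots\otimes M_{x,n}$, where $M_{x,i}\ge0$, and a set $A$ of outcomes, such that $\Lambda=\sum_{x\in A}M_x$. Let $x$ have the distribution $T(x):=\Tr(M_x\tau^{\otimes n})$, and put
\[
V_i(x):=\frac{\Tr(M_{x,i}X)}{\Tr(M_{x,i}\tau)}.
\]
Then $V_i^2\le C:=\|\tau^{-1/2}X\tau^{-1/2}\|_\infty^2$. The product $T(x)V_i(x)$ is obtained from $\Tr(M_x\tau^{\otimes n})$ by replacing the $i$th factor $\tau$ with $X$. For $i\ne j$, the product $T(x)V_i(x)V_j(x)$ is obtained by replacing two factors. Summing over $x$ and using $\sum_xM_x=\1$, we find
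\[
\E_TV_i=R,\qquad\E_T(V_iV_j)=R^2\quad(i\ne j).
\]
By Chebyshev's inequality, the set $G:=\{x\,|\,\sum_iV_i(x)\le n(R+\zeta)\}$ satisfies $T(G)\ge1-C/(n\zeta^2)$. For $x\in G$, \eqref{eq:X} gives $\Tr(M_x\omega^{\otimes n})\ge e^{-n(R+\zeta)}T(x)$. The claim follows by summing over $A\cap G$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\theta\mapsto\omega_\theta$ be a smooth family of full-rank states. Let $J:=\Tr(\omega_0L_0^2)$ be its quantum Fisher information at $0$, where $\dot\omega_0=\frac12(L_0\omega_0+\omega_0L_0)$. Then, for fixed $r,\alpha>0$ and $\theta\to0$,
\begin{align}
\xi_r^{\sep}(\omega_0\|\omega_\theta)&\le\frac{J\theta^2}{2(1+\sqrt r)^2}+o(\theta^2),\label{eq:localsep}\\
D_\alpha^{\M}(\omega_0\|\omega_\theta)&\le\frac{\alpha J\theta^2}2+o(\theta^2).\label{eq:localM}
\end{align}
\end{lemma}

\begin{proof}
Fix $u,v\in[0,1]$. We have $\omega_{v\theta}-\omega_{u\theta}=(v-u)\theta\,\dot\omega_0+O(\theta^2)$, and the inverse of the map $L\mapsto\frac12(L\tau+\tau L)$ depends continuously on $\tau>0$. Hence
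\begin{equation}\label{eq:chi}
\chi(\omega_{v\theta},\omega_{u\theta})=(v-u)^2J\theta^2+o(\theta^2).
\end{equation}
Also $(1-\eta)\omega_{u\theta}\le\omega_{v\theta}\le(1+\eta)\omega_{u\theta}$ with $\eta=O(|\theta|)$.

Take $\rho=\omega_0$, $\sigma=\omega_\theta$ and $\tau=\omega_{u\theta}$, where $u=\sqrt r/(1+\sqrt r)$ and $\theta$ is small. Let $R_\rho$ and $R_\sigma$ be the numbers $R$ of Lemma~\ref{lem:sep} for $\omega=\rho$ and $\omega=\sigma$. Fix $\zeta>0$, and let $n$ be so large that $C/(n\zeta^2)\le1/4$ in both cases. Consider a separable test with $\alpha_n(\Lambda)\le\beta_n(\Lambda)^r$. If $\Tr(\Lambda\tau^{\otimes n})\ge1/2$, then Lemma~\ref{lem:sep} gives
\[
\beta_n(\Lambda)\ge\tfrac14e^{-n(R_\sigma+\zeta)}.
\]
Otherwise we apply that lemma to the separable test $\1-\Lambda$ and get
\[
\beta_n(\Lambda)^r\ge\alpha_n(\Lambda)\ge\tfrac14e^{-n(R_\rho+\zeta)}.
\]
Letting $n\to\infty$ and then $\zeta\to0$ shows that $\xi_r^{\sep}(\rho\|\sigma)\le\max\{R_\rho/r,R_\sigma\}$. Now \eqref{eq:localsep} follows from \eqref{eq:chi}, because $u^2/r=(1-u)^2=(1+\sqrt r)^{-2}$.

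For \eqref{eq:localM}, take $\tau=\omega_0$ and $\omega=\omega_\theta$. Let $p$ and $q$ be their outcome distributions under a POVM with non-zero elements, and let $z=q/p-1$. Then $|z|\le\eta$ and $\E_pz=0$, while $\E_pz^2\le\chi(\omega_\theta,\omega_0)$ by \eqref{eq:BC}. Expanding $D_\alpha(p\|q)=\frac1{\alpha-1}\log\E_p(1+z)^{1-\alpha}$, or $D_1(p\|q)=-\E_p\log(1+z)$, gives
\[
D_\alpha(p\|q)=\frac\alpha2\,\E_pz^2+O(\eta^3),
\]
uniformly over POVMs. It remains to insert \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of the optimality statements in Theorems~\ref{thm:main} and~\ref{thm:order}]
We use nearby, almost pure qubit states, as suggested by the symmetric case \cite{Cal08,Cal10}. For $0<\nu<1/2$ let
\[
\omega_\theta:=U_\theta\begin{pmatrix}1-\nu&0\\0&\nu\end{pmatrix}U_\theta^*,\qquad
U_\theta:=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
\]
Here $\dot\omega_0=(1-2\nu)\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $L_0=2\dot\omega_0$, so $J=4(1-2\nu)^2\le4$. For the family $\omega_\theta^{\otimes k}$, the operator $L_0$ is replaced by the sum of its copies on the $k$ factors. Since $\Tr(\omega_0L_0)=0$, that family has Fisher information $kJ$. Lemma~\ref{lem:local} therefore gives, for all $\nu$, $k$, $r$ and $\alpha$,
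\begin{equation}\label{eq:upper}
\limsup_{\theta\to0}\frac{\xi_r^{\sep}(\omega_0^{\otimes k}\|\omega_\theta^{\otimes k})}{k\theta^2}\le\frac2{(1+\sqrt r)^2},
\qquad
\limsup_{\theta\to0}\frac{D_\alpha^{\M}(\omega_0\|\omega_\theta)}{\theta^2}\le2\alpha.
\end{equation}
On the other hand, for $0<\gamma<1$,
\[
\Tr\big(\omega_0^\gamma\omega_\theta^{1-\gamma}\big)=1-\big(1-b_\nu(\gamma)\big)\sin^2\theta,
\qquad b_\nu(\gamma):=\nu^\gamma(1-\nu)^{1-\gamma}+\nu^{1-\gamma}(1-\nu)^\gamma.
\]
Hence \eqref{eq:xis} gives
\begin{equation}\label{eq:lower}
\liminf_{\theta\to0}\frac{\xi_s(\omega_0\|\omega_\theta)}{\theta^2}\ge\frac{1-b_\nu(\gamma)}{1-\gamma+\gamma s}.
\end{equation}
For fixed $\gamma$ we have $b_\nu(\gamma)\to0$ as $\nu\to0$. By choosing first $\gamma$ and then $\nu$, we can bring the right-hand side of \eqref{eq:lower} arbitrarily close to $1/\min\{1,s\}$.

Comparison with the first bound in \eqref{eq:upper}, for $r=s$, now proves \eqref{eq:mainsharp} for all sufficiently small $\theta\ne0$. If $s\le1$ and $\alpha<1/(2s)$, comparison with the second bound gives $\xi_s(\omega_0\|\omega_\theta)>D_\alpha^{\M}(\omega_0\|\omega_\theta)$ for suitable $\nu$ and all sufficiently small $\theta\ne0$.
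\end{proof}

\begin{remark}
The same comparison shows that the constant in \eqref{eq:general} is optimal throughout the stated range of $r$ and $s$. The order of limits, $\theta\to0$ before $\nu\to0$, is essential. For pure states one has $\xi_s=-\log F/\min\{1,s\}$, and this exponent is attained by measuring, on each copy, the projection onto one of the two states.
\end{remark}

\section{Measuring blocks of copies: the factor $K_{\blk}(s)$}\label{sec:blocks}

If $\rho$ and $\sigma$ have orthogonal supports, both sides of \eqref{eq:blocks} are infinite. We exclude this case. Let $\overline D_\alpha(\rho\|\sigma):=\sup_k\frac1kD_\alpha^{\M}(\rho^{\otimes k}\|\sigma^{\otimes k})$. By a result of Hayashi and Tomamichel \cite{HT}, in the form given in \cite[Lemmas III.9 and III.10]{MH},
\begin{equation}\label{eq:HT}
(1-\alpha)\overline D_\alpha(\rho\|\sigma)=
\begin{cases}
-\log\Tr\big(\rho^{1/2}\sigma^{(1-\alpha)/\alpha}\rho^{1/2}\big)^{\alpha},&\frac12\le\alpha<1,\\[2pt]
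-\log\Tr\big(\sigma^{1/2}\rho^{\alpha/(1-\alpha)}\sigma^{1/2}\big)^{1-\alpha},&0<\alpha\le\frac12.
\end{cases}
\end{equation}
This lets us write $\xi_s$ and $\xi_s^{\blk}$ as suprema of one function over two different sets. For $u,v\in(0,1]$ define, in terms of Schatten norms,
\[
g(u,v):=-2\log\big\|\rho^{u/2}\sigma^{v/2}\big\|_{2/(u+v)}.
\]

\begin{lemma}\label{lem:g}
For all $s>0$, with $u$ and $v$ ranging over $(0,1]$,
\[
\xi_s(\rho\|\sigma)=\sup_{u+v=1}\frac{g(u,v)}{su+v},\qquad
\xi_s^{\blk}(\rho\|\sigma)=\sup_{\max\{u,v\}=1}\frac{g(u,v)}{su+v}.
\]
\end{lemma}

\begin{proof}
The first formula is \eqref{eq:xis}, since $g(u,1-u)=-\log\Tr(\rho^u\sigma^{1-u})$. Exchanging the suprema in \eqref{eq:xiM} and \eqref{eq:sepblk} gives
\[
\xi_s^{\blk}(\rho\|\sigma)=\sup_{0<\alpha<1}\frac{(1-\alpha)\overline D_\alpha(\rho\|\sigma)}{1-\alpha+\alpha s}.
\]
Write $\alpha=u/(u+v)$ with $\max\{u,v\}=1$. By \eqref{eq:HT} the numerator equals $g(u,v)/(u+v)$, and the denominator equals $(su+v)/(u+v)$.
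\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Let $u+v=1$. H\"older's inequality gives
\[
\big\|\rho^{1/2}\sigma^{v/2}\big\|_{2/(1+v)}\le\big\|\rho^{v/2}\big\|_{2/v}\,\big\|\rho^{u/2}\sigma^{v/2}\big\|_2=\big\|\rho^{u/2}\sigma^{v/2}\big\|_2,
\]
that is, $g(u,v)\le g(1,v)$.\footnote{This is a known inequality between Petz and sandwiched R\'enyi divergences of different orders; see \cite[Proposition 11]{Wilde}.} In the same way $g(u,v)\le g(u,1)$. By Lemma~\ref{lem:g},
\[
g(u,v)\le(s+v)\,\xi_s^{\blk}(\rho\|\sigma)\qquad\text{and}\qquad g(u,v)\le(su+1)\,\xi_s^{\blk}(\rho\|\sigma).
\]
Add the first inequality to $s^2$ times the second. Since $u+v=1$, we have
\[
(s+v)+s^2(su+1)=(1+s+s^2)(su+v),
\]
and so $g(u,v)/(su+v)\le K_{\blk}(s)\,\xi_s^{\blk}(\rho\|\sigma)$. Taking the supremum proves \eqref{eq:blocks}.

For optimality we use direct sums of weighted pure states, a class studied in \cite{VTH}. Put $u_0=s/(1+s)$ and $v_0=1/(1+s)$. For $\ell>0$ choose unit vectors $\varphi,\psi\in\mathbb C^2$ with $|\langle\varphi|\psi\rangle|^2=e^{-\ell}$. On $\mathbb C\oplus\mathbb C\oplus\mathbb C^2$ define
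\[
\rho:=\frac{e^{-\ell/u_0}\oplus1\oplus\kb\varphi}{2+e^{-\ell/u_0}},\qquad
\sigma:=\frac{1\oplus e^{-\ell/v_0}\oplus\kb\psi}{2+e^{-\ell/v_0}}.
\]
For $u,v\in(0,1]$, the operator $\rho^{u/2}\sigma^{v/2}$ has three non-zero singular values. Their squares are $Ne^{-\ell u/u_0}$, $Ne^{-\ell v/v_0}$ and $Ne^{-\ell}$, where $N\in[1/9,1]$ comes from the normalizations. A Schatten norm of index at least $1$ lies between the largest of these singular values and three times that value. Therefore
\[
\big|g(u,v)-\ell\min\{u/u_0,\,v/v_0,\,1\}\big|\le\log9.
\]
Evaluating the first formula of Lemma~\ref{lem:g} at $(u_0,v_0)$ gives, as $\ell\to\infty$,
\[
\xi_s(\rho\|\sigma)\ge\frac{1+s}{1+s^2}\,\ell-O(1).
\]
The function $\min\{v/v_0,1\}/(s+v)$ is largest at $v=v_0$, and $\min\{u/u_0,1\}/(su+1)$ is largest at $u=u_0$. Moreover $s+v_0=su_0+1=(1+s+s^2)/(1+s)$, and $su+v\ge\min\{1,s\}$ whenever $\max\{u,v\}=1$. So the second formula of Lemma~\ref{lem:g} gives
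\[
\xi_s^{\blk}(\rho\|\sigma)\le\frac{1+s}{1+s+s^2}\,\ell+O(1).
\]
The ratio of these two bounds tends to $K_{\blk}(s)$.
\end{proof}

\appendix
\section{The largest fidelity with a dominated state}\label{app:dual}

The argument below combines a minimax theorem, semidefinite programming duality and operator monotonicity. Fang, Fawzi and Fawzi \cite{FFF} use the same combination to prove their Uhlmann theorem for measured divergences; see also \cite{JN}. We need Alberti's formula in the following form \cite[Section 3.2]{Watrous}: for all positive semidefinite $\rho$ and $\tau$,
\begin{equation}\label{eq:Alberti}
2\sqrt{F(\rho,\tau)}=\inf_{Y>0}\Big(\Tr(\rho Y^{-1})+\Tr(\tau Y)\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Denote the right-hand side of \eqref{eq:dual} by $I$. Let $\tau\le\lambda\sigma$ be a state. Inserting $Y=t(\1+W)$ in \eqref{eq:Alberti} and minimizing over $t>0$ and $W\ge0$ gives $F(\rho,\tau)\le I$.

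For the reverse inequality consider the compact convex set $\cT:=\{\tau\,|\,0\le\tau\le\lambda\sigma,\ \Tr\tau\le1\}$. The expression minimized in \eqref{eq:Alberti} is continuous, convex in $Y$ and affine in $\tau$. By Sion's minimax theorem \cite{Sion},
\begin{equation}\label{eq:minimax}
2\max_{\tau\in\cT}\sqrt{F(\rho,\tau)}=\inf_{Y>0}\Big(\Tr(\rho Y^{-1})+\max_{\tau\in\cT}\Tr(\tau Y)\Big).
\end{equation}
The inner maximum is a feasible semidefinite program whose dual is strictly feasible. Thus there is no duality gap, and
\[
\max_{\tau\in\cT}\Tr(\tau Y)=\inf\big\{t+\lambda\Tr(\sigma V)\,\big|\,t>0,\ V\ge0,\ t\1+V\ge Y\big\}.
\]
For a feasible pair $(t,V)$ put $W=V/t$. Then $Y\le t(\1+W)$, so that $Y^{-1}\ge t^{-1}(\1+W)^{-1}$ and
\[
\Tr(\rho Y^{-1})+t+\lambda\Tr(\sigma V)\ge t^{-1}\Tr\big(\rho(\1+W)^{-1}\big)+t\big(1+\lambda\Tr(\sigma W)\big)\ge2\sqrt I.
\]
By \eqref{eq:minimax}, some $\tau_0\in\cT$ has $F(\rho,\tau_0)\ge I$. Since $\Tr\tau_0\le1\le\lambda$, the segment from $\tau_0$ to $\lambda\sigma$ contains an operator $\tau$ of trace one. It satisfies $\tau_0\le\tau\le\lambda\sigma$, and \eqref{eq:Alberti} shows that $F(\rho,\tau)\ge F(\rho,\tau_0)\ge I$.
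\end{proof}

\end{document}
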